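# On Inverse Regression With a Nearly Singular Within-Slice Covariance

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression seeks directions in which the covariates vary little once the response is given. In this article we ask how accurately such a direction can be estimated when its remaining variance σ² is close to 0. Consider single-index models with p normal covariates and a monotone inverse regression curve, with σ and p/n below a small constant. We show that the minimax rate for the loss 1 − R² is

$$\frac{p\sigma^2}{n}+\frac{p\sigma}{n^2}+\frac{p^2}{n^4}.$$

It is attained by a linear program that minimizes the total variation of the projected concomitants. For p ≥ 3, standardized sliced inverse regression with equal slices of any size misses this rate when σ² = o(1/(n log n)). The upper bound extends to covariates that satisfy a sub-Gaussian form of the linearity condition and have a bounded index density. A rate is also obtained for one direction of a multiple-index model whose curve need not be monotone.

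KEY WORDS: Central dimension-reduction subspace; Concomitants; Minimax rate; Sliced inverse regression; Total variation.

## 1. INTRODUCTION

Regression with many covariates becomes manageable when the response depends on only a few linear combinations of them. Let $y$ be the response and $x\in\mathbb R^p$ the covariate vector, with nonsingular covariance matrix $\Sigma$. Suppose that

$$y\perp\!\!\!\perp x\mid(\beta_1^Tx,\ldots,\beta_K^Tx).\tag{1}$$

The smallest span of such vectors is the central dimension-reduction (CDR) space $\mathcal S_{y|x}$. We assume that it exists and has dimension $1\le K<p$.

Sliced inverse regression (SIR) (Li 1991) estimates this space by comparing $\Sigma$ with $\Lambda_p=E\{\operatorname{cov}(x|y)\}$. Hsing and Carroll (1992) and Zhu and Ng (1995) established root-$n$ asymptotics for the slicing estimate of $\Lambda_p$. Zhu, Miao, and Peng (2006) allowed $p$ to diverge, under a total variation condition on the inverse regression curve. Lin, Zhao, and Liu (2018) identified the role of the ratio $p/n$. Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023) obtained the minimax rate $p/(n\lambda)$ for fixed $K$ and showed that SIR attains it. Here $\lambda$ is a lower bound on the nonzero eigenvalues of $I_p-\Sigma^{-1}\Lambda_p$.

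These optimality results keep $\lambda$ away from 1. Zhu et al. (2006, remark 7) likewise exclude a singular $\Lambda_p$ when they introduce the matrix $\Sigma\Lambda_p^{-1}$. Yet their table 7 suggests that this end of the spectrum behaves differently. With $n=400$ and $p=40$, the first estimated direction has $R^2\ge.98$, whereas the second has $R^2\le.37$. This raises our question: *what accuracy is possible when $\Lambda_p$ is singular or nearly so, and does SIR achieve it?*

Let $\sigma^2$ be the expected conditional variance of the standardized index given $y$. Take normal covariates, $K=1$, a monotone inverse regression curve, and small $\sigma$ and $p/n$. We find that the optimal angular error passes through three regimes.

| Remaining noise | Optimal order of $(1-R^2)^{1/2}$ |
|---|---|
| $\sigma\ge 1/n$ | $\sigma\sqrt{p/n}$ |
| $p/n^2\le\sigma\le 1/n$ | $\sqrt{p\sigma}/n$ |
| $\sigma\le p/n^2$ | $p/n^2$ |

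One estimate attains all three without knowing $\sigma$. It uses total variation, until now a regularity condition, as the criterion to be minimized. In contrast, for $p\ge3$ the angular error of standardized SIR is at least of order $\sqrt p/(n\sqrt{\log n})$ in the noise-free linear model.

Several earlier results are related. Ma and Li (2020) found that canonical directions become easier to estimate as the canonical correlations approach 1, which parallels our first regime. Kereta and Klock (2021) and Lanteri, Maggioni, and Vigogna (2022) showed that thin slices help when the link is monotone and the noise is small. The fastest angular rate that we know of from that line of work is about $1/n$, for fixed $p$ and no noise. The rank estimate of Han (1987) was shown to converge at rate $\sqrt{p/n}$ in regular models by Fan, Han, Li, and Zhou (2020).

For $N$ independent binary responses, the rates $p/N$ and $\sqrt{p\sigma/N}$ are known (Long 1995; Hsu and Mazumdar 2024). Our last two regimes have this form with $N=n^2$, although only $n$ points are observed. To our knowledge, neither the upper nor the lower bounds for these regimes have appeared for model (1).

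Section 2 defines the estimate, and Section 3 gives its convergence rates. Section 4 contains the lower bounds and the comparison with SIR. All proofs are in the Appendix.

## 2. A BRIEF DESCRIPTION OF THE ESTIMATE

Let $(y_i,x_i)$, $i=1,\ldots,n$, be iid, where $n$ is even and $y$ has a continuous distribution function. Write $x_{(i)}$ for the concomitant of the order statistic $y_{(i)}$, and $\widehat\Sigma$ for the sample covariance matrix with divisor $n$. Following Li (1991), we judge a direction $b\ne0$ by

$$R^2(b)=\max_{\beta\in\mathcal S_{y|x}}\frac{(b^T\Sigma\beta)^2}{b^T\Sigma b\cdot\beta^T\Sigma\beta}.$$

The estimate $\widehat\Lambda_p$ is the average of the sample covariance matrices of consecutive slices of $c$ points. The *standardized SIR direction* minimizes $b^T\widehat\Lambda_pb/b^T\widehat\Sigma b$. Unless stated otherwise we take $c=2$, so that

$$\widehat\Lambda_p=\frac1n\sum_{h=1}^{n/2}(x_{(2h)}-x_{(2h-1)})(x_{(2h)}-x_{(2h-1)})^T.$$

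The total variation of the projected concomitants is

$$L(b)=\sum_{i=1}^{n-1}\big|b^T(x_{(i+1)}-x_{(i)})\big|.$$

The *least variation estimate* $\widehat\beta$ is computed in two steps.

1. Solve $\widehat\Lambda_p\tilde b_k=\nu_k\widehat\Sigma\tilde b_k$, where $\nu_1\le\cdots\le\nu_p$ and the $\tilde b_k$ are $\widehat\Sigma$-orthonormal. Retain those $k$ with $\nu_k\le1/2$.
2. For each retained $k$, minimize $L(b)$ subject to $\tilde b_k^T\widehat\Sigma b=1$. Let $\widehat\ell$ be the smallest of the minima, and let $\widehat\beta$ attain it.

Each problem in step 2 is a linear program. Ties may be resolved in any way. If $\widehat\Sigma$ is singular or no $k$ is retained, set $\widehat\ell=\infty$ and let $\widehat\beta$ be any nonzero vector. The procedure requires no knowledge of $K$, the link, or the noise level.

## 3. CONVERGENCE RATES WITH LARGE p

Let $z=\Sigma^{-1/2}(x-Ex)$, and let $u$ be its projection onto $\mathcal S_{y|z}=\Sigma^{1/2}\mathcal S_{y|x}$. We use the following conditions, in which $\kappa\ge1$ is a constant.

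(A) For all $v$, $E\exp(v^Tz)\le\exp(\kappa^2\|v\|^2/2)$. For all $v\perp\mathcal S_{y|z}$, almost surely,
$$E\{\exp(v^Tz)|u\}\le\exp(\kappa^2\|v\|^2/2),\qquad E\{(v^Tz)^2|u\}\ge\|v\|^2/\kappa^2.$$

(B) Some $\beta\in\mathcal S_{y|x}$ has $\beta^T\Sigma\beta=1$ and $\beta^T\Lambda_p\beta\le\sigma^2$.

For this $\beta$, put $w=\beta^T(x-Ex)$ and $m(y)=E(w|y)$.

(C) $E\sum_{i=1}^{n-1}|m(y_{(i+1)})-m(y_{(i)})|\le V$.

(D) $K=1$, $w$ has a density bounded by $\kappa$, and the real line can be divided into at most $\kappa$ intervals on each of which $m$ is monotone.

Fix $\alpha\in(0,1)$. In Theorems 1, 2, and 4, $\delta$ and $C$ are suitable positive constants that depend only on $\alpha$ and $\kappa$. The distribution of $(y,x)$ may change with $n$.

**Theorem 1.** Assume (A) and $p\le\delta n$.

(a) With probability at least $1-\alpha$,
$$1-R^2(\widehat\beta)\le Cp\,\widehat\ell^{\,2}/n^3.$$

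(b) If (B) and (C) also hold and $\sigma+V/n\le\delta$, then with probability at least $1-\alpha$,
$$1-R^2(\widehat\beta)\le CK\,\frac pn\Big(\sigma^2+\frac{V^2}{n^2}\Big).\tag{2}$$

*Remark 1.* The conditional exponential bound in (A) implies the linearity condition $E(z|u)=u$. Condition (A) holds for normal covariates with $\kappa=1$. It also holds for the nonelliptical distribution in example 2 of Zhu et al. (2006). The sum in (C) is the scalar version of the one bounded in their lemma A.1.

*Remark 2.* Part (a) places no condition on the link. Apart from the constant, its right side is computed from the data.

When the curve is piecewise monotone, the same estimate converges faster.

**Theorem 2.** Assume (A), (B), and (D), with $p\le\delta n$ and $0\le\sigma\le\delta$. With probability at least $1-\alpha$,

$$1-R^2(\widehat\beta)\le C\Big(\frac{p\sigma^2}{n}+\frac{p\sigma}{n^2}+\frac{p^2}{n^4}\Big).\tag{3}$$

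*Remark 3.* Two facts explain (3). First, the gradient of $L$ at $\beta$ telescopes. Only the endpoints and turning points of $w_{(1)},\ldots,w_{(n)}$ contribute to it, and their expected number is $O(1+n^2\sigma)$. Second, the curvature of $L$ comes from very small increments $w_{(i+1)}-w_{(i)}$. Two adjacent observations are conditionally iid given their neighbors, and this guarantees enough small increments whatever the distribution of the noise.

*Remark 4.* Theorem 2 allows $p$ to be proportional to $n$. For $p=\lfloor\delta n\rfloor$ and $\sigma=0$, the angular error is $O_p(1/n)$. If $K>1$ is fixed and $m$ is monotone, then (A) gives $V=O(\sqrt{\log n})$. Theorem 1 then yields the rate $p\sigma^2/n$ for small $\sigma\ge\sqrt{\log n}/n$. We have not proved (3) for $K>1$ below this level.

## 4. OPTIMALITY OF THE RATES

Consider the models with $x\sim N(0,I_p)$ and $K=1$ that satisfy (B). Let $\mathcal M(\sigma)$ consist of those in which $m$ is nondecreasing, and let $\mathcal V(\sigma,V)$ consist of those that satisfy (C).

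**Theorem 3.** There is an absolute constant $c_0>0$ such that the following hold for $2\le p\le n$, $0\le\sigma\le1/2$, and every estimate $\widehat b$.

(a) For some model in $\mathcal M(\sigma)$, with probability at least $1/2$,
$$1-R^2(\widehat b)\ge c_0\Big(\frac{p\sigma^2}{n}+\frac{p\sigma}{n^2}+\frac{p^2}{n^4}\Big).$$

(b) If $6\sqrt{\log n}\le V\le n$, then for some model in $\mathcal V(\sigma,V)$, with probability at least $1/2$,
$$1-R^2(\widehat b)\ge c_0\frac pn\Big(\sigma^2+\frac{V^2}{n^2}\Big).$$

Thus (3) is the minimax rate throughout the range of Theorem 2. Over models with a bounded number of indices, (2) is the minimax rate in the range of Theorem 1(b) when $V\ge6\sqrt{\log n}$.

*Remark 5.* The estimate $\widehat b$ may use the values of the responses as well as their ranks. The proof relies on the invariance of both classes under increasing transformations of $y$, so it does not apply if a smoothness bound is imposed on the link. Part (b) concerns variation along the sample, as in (C), rather than classical total variation.

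The next theorem locates, up to logarithmic factors, the noise level at which SIR ceases to be optimal.

**Theorem 4.** (a) Under the conditions of Theorem 2, the standardized SIR direction with $c=2$ satisfies, with probability at least $1-\alpha$,
$$1-R^2\le C\frac pn\Big(\sigma^2+\frac{\log n}{n}\Big).$$

(b) Let $x\sim N(0,I_p)$, $y=\beta^Tx$, and $3\le p\le\delta n$. For each divisor $c$ of $n$ with $2\le c\le n/2$, the standardized SIR direction satisfies, with probability at least $1-\alpha$,
$$1-R^2\ge\frac{p}{Cn^2\log n}.$$

The model in (b) belongs to every $\mathcal M(\sigma)$. Hence no sequence of slice sizes makes SIR rate optimal when $\sigma^2=o(1/(n\log n))$. At $\sigma=0$ it loses a factor of order at least $n^2/(p\log n)$.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Notation

The letter $C$ denotes a constant that may change at each appearance. An event is called *likely* if its probability is at least $1-\alpha/50$ for suitable constants. Each proof uses fewer than 50 such events. The constant $\delta$ is always chosen last. Since $p\ge2$, a small $\delta$ also makes $n$ large. Matrix norms are operator norms.

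By affine equivariance we may take $Ex=0$, $\Sigma=I_p$, and $x=(u,\xi)$, where $u\in\mathbb R^K$ holds the coordinates in the CDR space. Vectors $b=(a,\theta)$ and matrices are partitioned accordingly, and we drop the subscript of $\widehat\Lambda_p$. Then $1-R^2(b)=\|\theta\|^2/\|b\|^2$. Put

$$d_i=u_{(i+1)}-u_{(i)},\qquad \zeta_i=\xi_{(i+1)}-\xi_{(i)},\qquad\varepsilon_i=w_i-m(y_i).$$

Let $\mathcal F$ be generated by all the $(y_i,u_i)$. By (1) and (A), given $\mathcal F$ the $\xi_{(i)}$ are independent, centered, and sub-Gaussian, with covariance matrices at least $\kappa^{-2}I$.

For a unit vector $v$, let $Z=v^T\zeta_i$. Conditionally on $\mathcal F$, Hölder's inequality gives $EZ_+=E|Z|/2\ge(EZ^2)^{3/2}/\{2(EZ^4)^{1/2}\}$. The Paley–Zygmund inequality therefore provides $\gamma=\gamma(\kappa)>0$ such that

$$P(v^T\zeta_i\ge2\gamma\mid\mathcal F)\ge2\gamma\quad\text{for all unit }v.\tag{A.1}$$

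Let $s_i(a)$ be the sign of $a^Td_i$, with the sign of 0 taken as 1, and let $s_0=s_n=0$. Summation by parts gives

$$g(a):=\sum_{i=1}^{n-1}s_i(a)\zeta_i=\sum_{i=1}^n\{s_{i-1}(a)-s_i(a)\}\xi_{(i)}.\tag{A.2}$$

Finally, let $J=\lfloor n/3\rfloor$ and $\mathcal I=\{1,4,\ldots,3J-2\}$, and define

$$N_a(t)=\#\{i\in\mathcal I:|a^Td_i|\le t\},$$
$$N_a^*(t,v)=\#\{i\in\mathcal I:|a^Td_i|\le t,\ -s_i(a)v^T\zeta_i\ge2\gamma\}.$$

We use three standard facts (Vershynin 2018, chap. 8).

* A class of sets of Vapnik–Chervonenkis (VC) dimension $D$ has $L^2$ covering number at most $(2/t)^{CD}$ at radius $t<1$, under any probability measure.
* The expected supremum of a centered process with sub-Gaussian increments is at most a constant times Dudley's integral of the square root of the log covering number.
* By these two facts and symmetrization, for independent $Z_1,\ldots,Z_k$, not necessarily identically distributed, and a class of sets $A$ of VC dimension $D$,

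$$E\sup_A\Big|\sum_{i=1}^k\{1_A(Z_i)-P(Z_i\in A)\}\Big|\le C\sqrt{Dk}.\tag{A.3}$$

The sets to which we apply (A.3) are Boolean combinations of a bounded number of half-spaces in $\mathbb R^p$, so $D\le Cp$.

### A.2 Lemmas

**Lemma A.1.** Assume (A) and $p\le\delta n$. It is likely that $\|\widehat\Sigma-I\|\le C\sqrt{p/n}$ and that, for each retained $k$, the vector $\eta=\widehat\Sigma\tilde b_k=(\eta_1,\eta_2)$ satisfies

$$\|\eta\|\le2,\qquad\|\eta_2\|\le C\sqrt{p/n}.$$

Under the conditions of Theorem 1(b), it is also likely that $\widehat\ell\le C\sqrt K(V+n\sigma)$.

*Proof.* For a fixed unit vector, the quadratic form of $n^{-1}\sum x_ix_i^T-I$ is an average of independent centered subexponential variables. Given $\mathcal F$, the same is true of

$$v^T\Big(\widehat\Lambda_{22}-\frac1n\sum_i\xi_i\xi_i^T\Big)v=-\frac2n\sum_h(v^T\xi_{(2h-1)})(v^T\xi_{(2h)}).$$

For unit $v$ and $a$, the variable $v^T\widehat\Lambda_{21}a$ is conditionally centered and sub-Gaussian, with variance proxy at most $4\kappa^2n^{-1}\|n^{-1}\sum u_iu_i^T\|$. Also $E\|\bar x\|^2=p/n$. Bernstein's inequality and a union bound over $1/4$-nets of the spheres show that it is likely that

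$$\|\widehat\Sigma-I\|+\|\widehat\Lambda_{22}-I\|+\|\widehat\Lambda_{21}\|\le C\sqrt{p/n}.$$

A retained eigenvector $\tilde b_k=(a,\theta)$ then has norm between $1/2$ and 2, and

$$(\widehat\Lambda_{22}-\nu_k\widehat\Sigma_{22})\theta=-(\widehat\Lambda_{21}-\nu_k\widehat\Sigma_{21})a.\tag{A.4}$$

The matrix on the left is at least $I/4$. Hence $\|\theta\|\le C\sqrt{p/n}$, and the bounds on $\eta$ follow. Since $\widehat\Lambda-\widehat\Sigma/2$ is positive definite on a subspace of dimension $p-K$, at most $K$ indices are retained.

Under (B) and (C), $EL(\beta)\le V+2n\sigma$. It is therefore likely that $L(\beta)\le C(V+n\sigma)$ and $\sum w_i^4\le Cn$. By Hölder's inequality,

$$\beta^T\widehat\Lambda\beta\le C\{L(\beta)/n\}^{2/3}\le C\delta^{2/3}\le\beta^T\widehat\Sigma\beta/4.$$

Write $\beta=\sum q_k\tilde b_k$, where $q_k=\tilde b_k^T\widehat\Sigma\beta$. Then $\sum\nu_kq_k^2\le\sum q_k^2/4$ and $\sum q_k^2\ge1/2$. The retained indices thus carry at least half of $\sum q_k^2$, and one of them has $q_k^2\ge1/(4K)$. The vector $\beta/q_k$ is feasible for that program, so $\widehat\ell\le2\sqrt K L(\beta)$. ∎

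**Lemma A.2.** Let $\mathcal G$ be generated by $y_{(3)},y_{(6)},\ldots,y_{(3J)}$, and let $\bar N_a(t)=E\{N_a(t)|\mathcal G\}$. Given $\mathcal G$, $N_a(t)$ is a sum of independent indicators, and

$$\bar N_a(t)\ge\frac{t}{5t'}\bar N_a(t')\qquad\text{for all }a\text{ and }0<t\le t'.$$

It is likely that $\sup_{a,t}|N_a(t)-\bar N_a(t)|\le C\sqrt{np}$.

*Proof.* Given $\mathcal G$, the unordered pairs of observations with ranks $3j-2$ and $3j-1$ are independent over $j$. Each is distributed as two iid draws from the law of $(y,x)$ given $y_{(3j-3)}<y<y_{(3j)}$, where $y_{(0)}=-\infty$. The last assertion follows from (A.3).

For the inequality we use a simple form of the theorem of Alon and Yuster (1995). Let $W,W'$ be iid, and let $q_j=P\{jt\le W<(j+1)t\}$. By the Cauchy–Schwarz inequality,

$$P(|W-W'|\le t')\le\sum_{|l|\le\lceil t'/t\rceil}\sum_jq_jq_{j+l}\le\frac{5t'}t\sum_jq_j^2\le\frac{5t'}tP(|W-W'|\le t).$$

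Apply this to the two values of $a^Tu$ in each pair, and sum. ∎

**Lemma A.3.** Suppose that $\widehat\ell<\infty$ and that the bounds on $\eta$ in Lemma A.1 hold. Then $\widehat\ell\le2n$ and $\|\widehat\beta\|\ge1/2$. If $\widehat\beta=(\hat a,rv)$ with $r>0$ and $\|v\|=1$, then

$$L(\hat a,0)\le\widehat\ell+r\|g(\hat a)\|,\tag{A.5}$$
$$2\gamma N^*_{\hat a}(\gamma r,v)\le\|g(\hat a)\|+C\widehat\ell\sqrt{p/n}.\tag{A.6}$$

*Proof.* Let $\eta=\widehat\Sigma\tilde b_k$ belong to the selected program. Since $\tilde b_k$ is feasible, $\widehat\ell\le2\sum|\tilde b_k^T(x_i-\bar x)|\le2n$. Since $\eta^T\widehat\beta=1$, we have $\|\widehat\beta\|\ge1/2$.

If $s$ is the sign of $d$, then $|d+t|=|d|+st+2(-st-|d|)_+$. This identity is familiar from least absolute deviation theory (Knight 1998). It gives

$$\widehat\ell=L(\hat a,0)+rv^Tg(\hat a)+2\sum_i\{-rs_i(\hat a)v^T\zeta_i-|\hat a^Td_i|\}_+ .$$

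Dropping the sum proves (A.5).

By homogeneity and minimality, $L(b)\ge\widehat\ell\,\eta^Tb$ for every $b$. In particular, $L(\hat a,0)\ge\widehat\ell(1-r\eta_2^Tv)$. Each index counted by $N^*_{\hat a}(\gamma r,v)$ contributes at least $\gamma r$ to the sum. Substituting these two bounds and dividing by $r$ proves (A.6). ∎

Call an estimate a *rank estimate* if it depends only on $X=(x_1,\ldots,x_n)$, the ranking $\pi$ of the responses, and independent randomization. The next lemma adapts an argument of Moran, Snir, and Manber (1985). It uses Ramsey's theorem: if the $n$-element subsets of $\mathbb N$ are given finitely many colors, then some infinite set has all its $n$-element subsets of one color.

**Lemma A.4.** Let $P_j$ be finitely many laws of $(y,x)$ with continuous responses, and let $F_j\subset\mathbb R^p$ be Borel sets. Suppose that for every rank estimate $b^*$, the average over $j$ of $P_j(b^*\in F_j)$ is at least $3/5$. Then, for any estimate $\widehat b$, there are a $j$ and an increasing homeomorphism $f$ of $\mathbb R$ such that $\widehat b$, computed from the $(f(y_i),x_i)$, lies in $F_j$ with $P_j$-probability at least $1/2$.

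*Proof.* Put $\epsilon=1/40$. Choose disjoint compact intervals $D_1<\cdots<D_N$ such that, under every $P_j$, the responses fall in $n$ different intervals with probability at least $1-\epsilon$. On this event let $B$ be the set of occupied labels.

For $A=\{a_1<\cdots<a_n\}\subset\mathbb N$, define a rank estimate $b_A$ as follows. Replace the response of rank $i$ by $a_i+U_i$, where the $U_i$ are iid uniform on $(0,1/2)$, and apply $\widehat b$.

Color $A$ by the finite array of integers $\lfloor P_j(b_A\in F_j|B)/\epsilon\rfloor$, indexed by $j$ and the values of $B$ that have positive $P_j$-probability. Choose $k_1<\cdots<k_N$ whose $n$-element subsets all have one color, and let $A_0$ be one of these subsets.

Let $f$ be a random increasing piecewise linear homeomorphism that maps $D_l$ onto $[k_l+U'_l,\ k_l+U'_l+\epsilon/n]$. Here the $U_l'$ are iid uniform on $(0,1/2)$ and independent of the data. Given data with label set $B$, the law of the transformed responses is within total variation distance $2\epsilon$ of the law used by $b_A$ with $A=\{k_l:l\in B\}$. This $A$ has the color of $A_0$. Hence, for each $j$,

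$$E_fP_j(\widehat b\in F_j)\ge P_j(b_{A_0}\in F_j)-4\epsilon.$$

The right side has average at least $1/2$ over $j$, so some pair $(j,f)$ has the required property. ∎

### A.3 Proof of Theorem 1

Part (b) follows from part (a) and Lemma A.1. For (a), we may assume that $\widehat\ell<\infty$ and $r>0$. The proof has three steps.

**a. The gradient.** By (A.2), given $\mathcal F$ the process $v^Tg(a)$, with $\|v\|=1$, has sub-Gaussian increments for the metric

$$2\kappa\{\|s(a)-s(a')\|+\sqrt n\|v-v'\|\}.$$

The sign vectors $s(a)$ come from half-spaces. Thus the covering number at radius $t\sqrt n$ is at most $(C/t)^{Cp}$, and the diameter is at most $C\sqrt n$. By Dudley's bound it is likely that $\sup_a\|g(a)\|\le C\sqrt{np}$.

**b. Few increments lie below $\gamma r$.** We argue by counting, as in the small-ball method of Mendelson (2015). Given $\mathcal F$, the vectors $(d_i,\zeta_i)$, $i\in\mathcal I$, are independent. By (A.1) and (A.3), it is likely that

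$$N_a^*(t,v)\ge2\gamma N_a(t)-C\sqrt{np}\quad\text{for all }a,\ t,\text{ and unit }v.$$

Together with (A.6), step a, and $\widehat\ell\le2n$, this gives

$$N_{\hat a}(\gamma r)\le C\sqrt{np}.\tag{A.7}$$

**c. Comparison of two scales.** Put $t=2L(\hat a,0)/J$. By Markov's inequality, $N_{\hat a}(t)\ge J/2$. For small $\delta$, (A.7) therefore forces $\gamma r<t$. Lemma A.2 and (A.7) yield

$$C\sqrt{np}\ge\bar N_{\hat a}(\gamma r)\ge\frac{\gamma r}{5t}\bar N_{\hat a}(t)\ge\frac{\gamma r}{5t}\cdot\frac J4.$$

Using (A.5) and step a, we obtain

$$r\le Ct\sqrt{p/n}\le C\frac{\widehat\ell}{n}\sqrt{\frac pn}+C\frac pn r.$$

For small $\delta$ the last term is at most $r/2$. Since $1-R^2(\widehat\beta)\le4r^2$, the proof is complete. ∎

### A.4 Proof of Theorem 2

Here $u=w$, and the $d_i$ are almost surely nonzero scalars. Put

$$\rho=\sigma+1/n,\qquad\tau=\min(n,n^2\sigma),\qquad k_0=\sqrt{p(p+\tau)}.$$

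By (D), and because $m(y)$ is sub-Gaussian by Jensen's inequality,

$$\sum_i|m(y_{(i+1)})-m(y_{(i)})|\le4\kappa\max_i|m(y_i)|,\qquad E\max_im(y_i)^2\le C\log n.\tag{A.8}$$

Thus (C) holds with $V=C\sqrt{\log n}$. By Lemma A.1 it is likely that $\widehat\ell\le C(n\sigma+\sqrt{\log n})$. The proof of Theorem 1 then gives $1-R^2(\widehat\beta)<1$, so $\hat a\ne0$. Again we may assume that $r>0$.

**a. The gradient is of order $k_0$.** Let $T$ be the number of sign changes in $d_1,\ldots,d_{n-1}$. Suppose that $y_{(i)}$ and $y_{(i+1)}$ lie in one interval of monotonicity and that the sign of $d_i$ opposes the direction of $m$ there. Then $|d_i|\le|\varepsilon_{(i)}|+|\varepsilon_{(i+1)}|$. Consequently,

$$T\le3\kappa+2\#\{(i,j):i\ne j,\ |w_i-w_j|\le2|\varepsilon_i|\}.$$

The variable $w_j$ is independent of $(w_i,\varepsilon_i)$ and has density at most $\kappa$. Each pair is therefore counted with probability at most $4\kappa\sigma$. As $T\le n$, we get $ET\le C(1+\tau)$.

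By (A.2), $E\{\|g(1)\|^2|\mathcal F\}\le\kappa^2p(4T+2)$. Hence it is likely that $\|g(\hat a)\|=\|g(1)\|\le Ck_0$. Since $n\sigma^2\le\tau$, we also have $\widehat\ell\sqrt{p/n}\le Ck_0$. With $v'=\operatorname{sign}(\hat a)v$, (A.6) becomes

$$N_1^*(\gamma r/|\hat a|,v')\le Ck_0.\tag{A.9}$$

**b. There are many small increments.** Because $Em(y)^2\le1$, there is a constant $B$ for which it is likely that at most $J/4$ of the $|m(y_i)|$ exceed $B$. The function $m$ truncated at $\pm B$ has total variation at most $4\kappa B$. At least $3J/4$ of the pairs indexed by $\mathcal I$ are unaffected by the truncation. Summing over these pairs, it is likely that

$$\sum|d_i|\le4\kappa B+\sum_{i=1}^n|\varepsilon_i|\le Cn\rho.$$

Thus $N_1(t_0)\ge J/2$ for a nonrandom $t_0=C\rho$, and Lemma A.2 gives $\bar N_1(t_0)\ge J/4$.

Let $k=\lceil C_1k_0\rceil$, where $C_1$ is a large constant, and let $t_1=40kt_0/J$. Since $k_0\le n\sqrt{2\delta}$, we have $t_1\le t_0$ for small $\delta$. By Lemma A.2, $\bar N_1(t_1)\ge2k$. On this $\mathcal G$-measurable event, Chebyshev's inequality gives $P\{N_1(t_1)<k|\mathcal G\}\le2/k$. So it is likely that $N_1(t_1)\ge k$.

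**c. Conclusion.** The event $\{N_1(t_1)\ge k\}$ belongs to $\mathcal F$. On it, apply (A.1) and (A.3) conditionally to the first $k$ indices counted by $N_1(t_1)$. Since $k\ge C_1p$, it is likely that

$$\inf_{\|v\|=1}N_1^*(t_1,v)\ge2\gamma k-C\sqrt{kp}\ge\gamma k.$$

For large $C_1$ this contradicts (A.9) unless $\gamma r/|\hat a|<t_1$. Therefore

$$1-R^2(\widehat\beta)\le r^2/\hat a^2\le C\rho^2p(p+\tau)/n^2.$$

If $\sigma\ge1/n$, the right side is at most $Cp\sigma^2/n$. If $\sigma\le1/n$, it is at most $C(p^2/n^4+p\sigma/n^2)$. ∎

### A.5 Proof of Theorem 3

In this section all constants are absolute. Let $0<r\le1/2$ and $\beta_0=(1,0,\ldots,0)^T$. The unit ball of $\mathbb R^{p-1}$ contains a $1/16$-separated set of at least $16^{p-1}\ge4^p$ points $t$. Let $\mathcal B$ consist of the corresponding unit vectors $\beta=(\sqrt{1-r^2\|t\|^2},\,rt)$.

Then $\|\beta-\beta_0\|^2\le2r^2$, and the lines spanned by distinct members of $\mathcal B$ meet at angles of at least $r/16$. An estimate with $1-R^2<(r/64)^2$ therefore identifies $\beta$.

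Let $\beta$ be uniform on $\mathcal B$, and let MI be the mutual information between $\beta$ and $(X,\pi)$. If $\mathrm{MI}\le p/8$, Fano's inequality shows that every rank estimate has $1-R^2\ge(r/64)^2$ with average probability at least

$$1-\frac{p/8+\log2}{p\log4}>.65.\tag{A.10}$$

Both classes are invariant under increasing homeomorphisms of $y$, so Lemma A.4 extends this bound to all estimates, with probability $1/2$. It suffices to obtain each term of the rates separately as the order of $r^2$.

We use the fact that MI is at most the largest Kullback–Leibler divergence of a model in the family from any fixed law. Below, $w=\beta^Tx$, $\Delta=x_1-x_2$, and $W=\beta^T\Delta\sim N(0,2)$.

**a. The term $p\sigma^2/n$.** For $\sigma>0$ let $y=\sqrt{1-\sigma^2}\,w+\sigma e$, where $e$ is independent standard normal. Then $m$ is increasing and $\operatorname{var}(w|y)=\sigma^2$. The divergence of the full sample from the model with $\beta_0$ is at most $nr^2/\sigma^2$. Take $r^2=p\sigma^2/(8n)$.

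**b. The term $p^2/n^4$.** Let $y=w$. The ranking is determined by the signs of the $w_i-w_j$, and $X$ is independent of $\beta$. Hence MI is at most $\binom n2$ times the conditional entropy of $S=\operatorname{sign}W$ given $\Delta$.

Bound this entropy by the cross-entropy of the rule that assigns probability $\{1+\exp(-s\beta_0^T\Delta/r)\}^{-1}$ to the sign $s$. The result is

$$E\log\{1+\exp(-S\beta_0^T\Delta/r)\}\le E\exp(-S\beta_0^T\Delta/r).$$

For fixed $\beta$, write $\beta_0^T\Delta=(\beta_0^T\beta)W+Z$. Here $\beta_0^T\beta\ge1/2$, and $Z$ is centered normal, independent of $W$, with variance at most $2r^2$. The last expectation is thus at most $\exp(1)\,E\exp\{-|W|/(2r)\}\le Cr$. So $\mathrm{MI}\le Cn^2r$, and we may take $r$ to be a small multiple of $p/n^2$.

**c. The term $p\sigma/n^2$.** By step b we may assume that $\sigma\ge p/n^2$. Let $y=w+\sigma'e$, where $\sigma'=\sigma/2$ and $e$ is an independent standard Gumbel variable. Its density is log-concave, so the laws of $w$ given $y$ have monotone likelihood ratio and $m$ is nondecreasing. Also $E\operatorname{var}(w|y)\le\sigma'^2\operatorname{var}(e)\le\sigma^2$.

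Given $X$, the ranking follows the Plackett–Luce law (Plackett 1975). That is, items are removed from the top one at a time, with probabilities $q_i$ proportional to $\exp(w_i/\sigma')$ among those remaining. Replacing $\beta$ by $\beta_0$ multiplies the weights by $\exp(h^Tx_i)$, where $h=(\beta_0-\beta)/\sigma'$. By Jensen's inequality and $\log t\le t-1$, the divergence at one stage is

$$\log\sum_iq_i\exp(h^Tx_i)-\sum_jq_jh^Tx_j\le2\sum_{i<j}q_iq_j[\cosh\{h^T(x_i-x_j)\}-1].$$

While both $i$ and $j$ remain, $q_iq_j\le(q_i+q_j)\exp(-|w_i-w_j|/\sigma')$. The sum of $q_i+q_j$ over these stages has conditional expectation 1, because exactly one such stage removes $i$ or $j$. By the chain rule, the total divergence is at most

$$n^2E\big[\exp(-|W|/\sigma')\{\cosh(h^T\Delta)-1\}\big].$$

If $\|h\|\le1$, then with $h_1=h^T\beta$,

$$E\{\cosh(h^T\Delta)|W\}-1=\cosh(h_1W)\exp(\|h\|^2-h_1^2)-1\le C\|h\|^2\cosh W.$$

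The density of $W$ multiplied by $\cosh$ is bounded. Hence $\mathrm{MI}\le Cn^2\sigma\max\|h\|^2\le Cn^2r^2/\sigma$. Take $r^2$ to be a small multiple of $p\sigma/n^2$. Because $p/n^2\le\sigma$, this choice also ensures $\|h\|\le1$. Part (a) is proved.

**d. The term $pV^2/n^3$.** Let $y^0$ be the response of step a with noise level $\sigma_0=V/(8n)$. For $\epsilon>0$ put

$$y=\epsilon\{\lfloor y^0/\epsilon\rfloor+\Phi(w)\},$$

where $\Phi$ is the standard normal distribution function. This response is continuous and determines $w$. Thus $m(y)=w$ and $\beta^T\Lambda_p\beta=0$.

As $\epsilon\to0$, the rankings by $y$ and by $y^0$ eventually agree, almost surely. By dominated convergence, the expectation in (C) tends to the value of $EL(\beta)$ under $y^0$. This is at most $2\sqrt{2\log n}+2n\sigma_0\le3V/4$.

For small $\epsilon$ the new models therefore belong to $\mathcal V(\sigma,V)$. With $r^2=p\sigma_0^2/(8n)$, step a shows that the failure probability in (A.10) remains above $3/5$, so Lemma A.4 applies. The models of step a also belong to $\mathcal V(\sigma,V)$, since they satisfy (C) with $2\sqrt{2\log n}$. Part (b) follows. ∎

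### A.6 Proof of Theorem 4

*Part (a).* By (A.8), $E\widehat\Lambda_{11}\le C(\sigma^2+n^{-1}\log n)$. Also

$$E(\|\widehat\Lambda_{21}\|^2|\mathcal F)\le2\kappa^2p\widehat\Lambda_{11}/n.$$

On the events of Lemma A.1, $\nu_1\le\min(1/2,2\widehat\Lambda_{11})$, so $\nu_1^2\le\widehat\Lambda_{11}$. Equation (A.4) now shows that it is likely that $\|\theta\|^2\le Cp\widehat\Lambda_{11}/n$. Markov's inequality completes the proof.

*Part (b).* Let $\mathbf w$ be the vector of ordered indices, and let $\Xi$ be the matrix with rows $\xi_{(i)}^T$. Let $P$ project $\mathbb R^n$ onto the vectors that are constant on slices, and let $P_0$ project onto the constants.

Put $\widehat W=(1-1/c)\widehat\Lambda$, so that $0\preceq\widehat W\preceq\widehat\Sigma$. The SIR direction $(a,\theta)$ satisfies (A.4) with $\widehat W$ in place of $\widehat\Lambda$ and an eigenvalue $0\le\nu\le\widehat W_{11}/\widehat\Sigma_{11}$. We have

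$$n(\widehat W_{21}-\nu\widehat\Sigma_{21})=(1-\nu)\Xi^T(I-P)\mathbf w-\nu\,\Xi^T(P-P_0)\mathbf w.$$

Given $\mathbf w$, the vectors $\Xi^T(I-P)\mathbf w$ and $\Xi^T(P-P_0)\mathbf w$ are independent and spherical normal. Project onto the orthogonal complement of the second. Since $p\ge3$, it is likely that

$$\|\widehat W_{21}-\nu\widehat\Sigma_{21}\|\ge(1-\nu)\sqrt p\,\|(I-P)\mathbf w\|/(Cn).\tag{A.11}$$

Some slice ends at a rank in $[n/3,n/2]$. Hence $\|(P-P_0)\mathbf w\|^2\ge(n/3)(\bar w-\bar w_-)^2$, where $\bar w_-$ is the mean of the lower half of the sample. As $\bar w-\bar w_-\to\sqrt{2/\pi}$ in probability, it is likely that

$$1-\nu\ge\|(P-P_0)\mathbf w\|^2/(n\widehat\Sigma_{11})\ge1/C.$$

The two largest observations share a slice, so $\|(I-P)\mathbf w\|\ge(w_{(n)}-w_{(n-1)})/\sqrt2$. For a normal sample, $\sqrt{2\log n}\,(w_{(n)}-w_{(n-1)})$ converges in distribution to a standard exponential variable. It is thus likely that the right side of (A.11) is at least $\sqrt p/(Cn\sqrt{\log n})$.

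Finally, it is likely that $\|\widehat W_{22}-\nu\widehat\Sigma_{22}\|\le\|\widehat\Sigma\|\le2$. Equation (A.4) gives $\|\theta\|\ge|a|\sqrt p/(Cn\sqrt{\log n})$, which proves the assertion. ∎
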